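\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\diag}{diag}

\title{Exact parametric penalty functions that the gradient method minimizes at a linear rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An exact penalty function that is computed from the values of the objective and the constraints is, in general,
nondifferentiable at a solution. The known ways of smoothing it by means of additional parameters become arbitrarily
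ill-conditioned near the solution. In this article we show that a minimization method need not meet this
ill-conditioning, and we determine how many parameters it takes to avoid it. For problems with $m \ge 2$ equality
constraints we construct a penalty function with $m + 1$ parameters that involves no derivatives of the data, and is
exact precisely when the standard nonsmooth penalty function is exact. The ordinary gradient method with any
sufficiently small constant step size, applied jointly in the variables and the parameters and suitably initialized,
minimizes this function at a linear rate. This holds locally under the usual second order conditions, and globally for
strongly convex problems with linear constraints. In the last part of the paper we prove that $m$ parameters never
suffice: no exact penalty function with at most $m$ parameters can be minimized in this way along iterates on which it
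behaves as a function with Lipschitz continuous gradient.
\end{abstract}

\section{Introduction}

A constrained optimization problem is often solved by adding to its objective a term that measures the violation of the
constraints. Since the work of Eremin \cite{Eremin} and Zangwill \cite{Zangwill} it has been known that, if this term is
a norm of the residual, then a finite weight usually recovers the solutions exactly. The price of exactness is a kink at
the solution \cite{Bertsekas75}. Much of the later theory grew out of the wish for a single exact penalty function that
could be handed over to a standard method of smooth optimization.

This wish has been pursued along two lines. One can build derivatives of the data into the penalty function, as in
Fletcher's function \cite{Fletcher,Estrin}, exact augmented Lagrangians \cite{DiPilloGrippo} and constraint dissolving
functions \cite{Xiao}. Such functions are smooth at regular solutions, and the gradient method converges linearly on them
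(see \cite{Curtis} for a recent analysis). Their gradients, however, involve second derivatives of the data.
Alternatively, one can use only the values of the data and add parameters. This leads to smoothing approximations
\cite{Pinar,BohmWright,Zuo} and to the singular penalty functions of Huyer and Neumaier
\cite{HuyerNeumaier,WangMaZhou,DolgopolikOptLet}. Here the curvature grows without bound as the smoothing parameter tends
to zero.

Dolgopolik \cite{Dolgopolik} brought the second line into one theory of \emph{parametric penalty functions}, with an
arbitrary space of parameters. He showed that such a function is exact if and only if its infimum over the parameters is
exact. Thus, parameters add nothing to exactness, and their value must lie in what they allow an algorithm to do. In this
direction he introduced feasibility-preserving penalty functions, which have no infeasible stationary points. The theory
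does not say whether a standard method reaches an \emph{optimal} point, or how fast.

The goal of this article is to answer this question for the gradient method. For the function of Huyer and Neumaier the
answer is negative: the method stalls at nonoptimal points even on a trivial convex problem
(Proposition~\ref{Prp_Stall}). Nevertheless, there are parametric penalty functions for which the answer is positive. For
$m \ge 2$ equality constraints we prove the following results.
\begin{enumerate}
\item There is a penalty term with $m + 1$ parameters that depends on the problem only through the values of the
constraints and a bound $\kappa$ on its conditioning. It is infinitely differentiable wherever it is positive. The
resulting penalty function has the same exact penalty parameter and the same infeasible stationary points as the standard
nonsmooth one (Theorem~\ref{Th_Exactness}).

\item The gradient method with any sufficiently small constant step size minimizes this function monotonically and at a
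linear rate (Theorem~\ref{Th_Linear}). A step requires one gradient of the objective and one product with the transposed
Jacobian of the constraints. With the Armijo rule, bounded iterates approach a stationary point on an arbitrary problem
and from an arbitrary starting point (Theorem~\ref{Th_Global}).

\item The number $m + 1$ cannot be reduced (Theorem~\ref{Th_LowerBound}). This rules out not only one smoothing
parameter, but also a separate parameter for each constraint.
\end{enumerate}
To the best of our knowledge, no exact penalty function free of derivatives was known to have the second property.

It is natural to let $m$ of the parameters store the Lagrange multipliers. The difficulty is that multipliers are found
by \emph{ascent}, while the method \emph{descends} in all variables. We show that descent in both the primal and the dual
variables of an augmented Lagrangian converges to its saddle point, provided the penalty matrix oscillates in a suitable
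way. The last parameter serves as a clock that drives this oscillation, and also as a smoothing parameter that makes the
function exact. The idea of stabilizing an unstable system by periodic coefficients comes from vibrational control
\cite{Meerkov} and from Brockett's stabilization problem \cite{Brockett,MoreauAeyels}, and we use the classical changes
of variables of averaging and singular perturbation theory \cite{Khalil}. In our setting the coefficients must form a
Hessian, and must be chosen without knowing the Jacobian of the constraints.

Our results describe what penalty functions are capable of. We do not claim a faster algorithm: descent--ascent methods
for the augmented Lagrangian converge linearly at the same cost per step \cite{Bertsekas82}, and our constants are far
from optimal.

Section~\ref{Sect_Prelim} contains the definitions and the example of stalling. The oscillating augmented Lagrangian is
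studied in Section~\ref{Sect_Periodic}. In Section~\ref{Sect_Penalty} we turn it into an exact penalty function and prove
the convergence theorems. The lower bound is obtained in Section~\ref{Sect_Number}.

\section{Preliminaries}
\label{Sect_Prelim}

Throughout the article $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\mathbb{S}^m$ is the space
of symmetric $m \times m$ matrices. We consider the problem
$$
  \min f(x) \quad \text{subject to} \quad c(x) = 0, \eqno{(\mathcal{P})}
$$
where $f \colon \mathbb{R}^n \to \mathbb{R}$ and $c \colon \mathbb{R}^n \to \mathbb{R}^m$ are twice continuously
differentiable. Its Lagrangian is $L(x, y) = f(x) + \langle y, c(x) \rangle$, and its standard penalty function is
$g_{\lambda}(x) = f(x) + \lambda |c(x)|$.

\begin{definition}
A \emph{penalty term with $d$ parameters} is a function
$\varphi \colon \mathbb{R}^m \times \mathbb{R}^d \to [0, +\infty]$ such that $\varphi(u, p) > 0$ for $u \ne 0$ and the
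set $P_0 = \{ p \mid \varphi(0, p) = 0 \}$ is nonempty. The corresponding \emph{parametric penalty function} is
$$
  F_{\lambda}(x, p) = f(x) + \lambda \varphi(c(x), p).
$$
It is \emph{exact} for a given $\lambda > 0$ if its set of global minimizers is $\Omega^* \times P_0$, where
$\Omega^* \ne \emptyset$ is the set of globally optimal solutions of $(\mathcal{P})$. It is \emph{exact at} a locally
optimal solution $x^*$ if all points of $\{ x^* \} \times P_0$ are its local minimizers. The exactness of $g_{\lambda}$
is understood in the same way, with $d = 0$.
\end{definition}

In \cite{Dolgopolik} the set $P_0$ is a single point of a metric space. Our penalty term fits that definition as well
(see Remark~\ref{Rmrk_Quotient}).

For $\kappa \ge 1$ denote $\mathcal{M} = \{ M \in \mathbb{S}^m \mid \kappa^{-1} I \preceq M \preceq \kappa I \}$. We will
impose on matrices $J \in \mathbb{R}^{m \times n}$ and $H \in \mathbb{S}^n$ the conditions
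\begin{equation} \label{Regularity}
  J J^T \in \mathcal{M}, \qquad \| H \| \le \kappa, \qquad
  \langle w, H w \rangle \ge \kappa^{-1} |w|^2 \quad \forall w \in \ker J.
\end{equation}

\begin{definition}
A KKT pair $(x^*, y^*)$ of $(\mathcal{P})$ is \emph{$\kappa$-regular} if \eqref{Regularity} holds for $J = c'(x^*)$ and
$H = \nabla^2_{xx} L(x^*, y^*)$. It is \emph{globally $\kappa$-regular} if, in addition, $c$ is affine and
\eqref{Regularity} holds for $H = \nabla^2 f(x)$ with every $x \in \mathbb{R}^n$.
\end{definition}

A KKT pair is $\kappa$-regular for some $\kappa$ if and only if it satisfies the linear independence constraint
qualification and the second order sufficient condition. The global version covers strongly convex objectives with
bounded Hessian under independent linear constraints.

By the \emph{gradient method} we always mean the iteration
\begin{equation} \label{GradMethod}
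  z_{k + 1} = z_k - \eta_k \nabla F_{\lambda}(z_k), \qquad z_k = (x_k, p_k), \quad \eta_k > 0.
\end{equation}
The \emph{Armijo rule} with trial step $\overline{\eta} > 0$ and constant $\sigma \in (0, 1/2]$ takes for $\eta_k$ the
largest of the numbers $2^{-j} \overline{\eta}$, $j = 0, 1, \ldots$, such that
\begin{equation} \label{Armijo}
  F_{\lambda}(z_{k + 1}) \le F_{\lambda}(z_k) - \sigma \eta_k |\nabla F_{\lambda}(z_k)|^2.
\end{equation}

In \cite[Section~4.3]{Dolgopolik}, singular penalty functions are shown to be feasibility-preserving by means of a
uniform lower bound on the slope of the penalty term. Let us observe that a bound of this kind makes the gradient method
fail. The phenomenon is akin to the known failure of this method on nonsmooth convex functions \cite{AslOverton}.

\begin{proposition} \label{Prp_Stall}
Suppose that a penalty term $\varphi$ is differentiable and satisfies $|\nabla \varphi| \ge \beta > 0$ at all points
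where $0 < \varphi < +\infty$. Let $x = (s, u) \in \mathbb{R} \times \mathbb{R}^m$, $f(x) = s^2 / 2$, $c(x) = u$ and
$\lambda > 0$. Start the gradient method at a point with $s_0 \ne 0$ and $F_{\lambda}(z_0) < +\infty$, and run it, as
long as $\varphi > 0$, with any steps $\eta_k < 1$ that satisfy \eqref{Armijo}. Then the iterates stay bounded away from
the solution $x^* = 0$.
\end{proposition}

\begin{proof}
One has $F_{\lambda} \ge 0$ and $|\nabla F_{\lambda}(z_k)| \ge \lambda \beta$. Summing \eqref{Armijo} gives
$\sum_k \eta_k \le F_{\lambda}(z_0) / (\sigma \lambda^2 \beta^2)$. Hence the sequence
$s_k = s_0 \prod_{j < k} (1 - \eta_j)$ is bounded away from zero.
\end{proof}

\begin{example}
The basic singular penalty term \cite{HuyerNeumaier,Dolgopolik} is $\varphi(u, p) = p^{-1} |u - p w|^2 + p$ for $p > 0$,
where $w \in \mathbb{R}^m$ is fixed. It equals $0$ at the origin and $+\infty$ at all other points. With
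$\zeta = u / p - w$ one has $\nabla \varphi = (2 \zeta, \, 1 - |\zeta|^2 - 2 \langle \zeta, w \rangle)$, which is bounded
away from zero. Thus, Proposition~\ref{Prp_Stall} applies for every $w$ and every $\lambda$.
\end{example}

\section{Augmented Lagrangians with a periodic penalty matrix}
\label{Sect_Periodic}

In this section and the next one, $m \ge 2$ and $\kappa \ge 1$ are fixed. The letter $C$ denotes positive constants that
depend only on $m$ and $\kappa$.

Consider the gradient flow in \emph{both} $x$ and $y$ of the function
$L(x, y) + \frac{1}{2} \langle c(x), R(t) c(x) \rangle$, where $R(t) \in \mathbb{S}^m$. Its linearization at a KKT pair
is
\begin{equation} \label{LinearSystem}
  \dot{\xi} = - \mathcal{H}(t) \xi, \qquad
  \mathcal{H}(t) = \begin{pmatrix} H + J^T R(t) J & J^T \\ J & 0 \end{pmatrix}.
\end{equation}
The matrix $\mathcal{H}(t)$ has at least $m$ negative eigenvalues for every $t$, so that no constant $R$ makes this
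system stable. We will find one periodic $R$ that makes it stable for all $J$ and $H$ satisfying \eqref{Regularity}.

\subsection{Construction of the penalty matrix}

For a constant matrix $R_0 \succ 0$, the system $u' = M (y - R_0 u)$ responds to a constant force $y$ with the
displacement $R_0^{-1} y$, which makes an acute angle with $y$. The following lemma provides a stable periodic system
whose mean displacement is directed against the force.

\begin{lemma} \label{Lmm_Matrix}
There exist $T > 0$ and a $T$-periodic $C^{\infty}$ map $R_0 \colon \mathbb{R} \to \mathbb{S}^m$ such that for every
$M \in \mathcal{M}$ the following statements hold true:
\begin{enumerate}
\item the transition matrix of the system $u' = - M R_0(\tau) u$ over $[0, T]$ has norm at most $1/2$;

\item the unique $T$-periodic solution $\Xi$ of the matrix equation $\Xi' = M - M R_0(\tau) \Xi$ satisfies
$\int_0^T \langle y, \Xi(\tau) y \rangle \, d\tau \le - |y|^2$ for all $y \in \mathbb{R}^m$.
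\end{enumerate}
\end{lemma}

\begin{proof}
Call a matrix-valued map on $\mathcal{M}$ \emph{elementary} if it has the form
$M \mapsto e^{-M S_l} \cdots e^{-M S_1}$, where $S_j \in \mathbb{S}^m$ do not depend on $M$. Call it \emph{attainable} if
it is a uniform limit of elementary maps. A product of attainable maps is attainable. The zero map is attainable, since
it is the limit of $e^{-t M}$ as $t \to +\infty$.

\textit{Step 1: projections.} Let $\nu$ be a unit vector. The matrix $M (I - \nu \nu^T)$ is self-adjoint with respect to
the inner product $\langle \cdot, M^{-1} \cdot \rangle$, and its kernel is spanned by $\nu$. Its other eigenvalues are
those of the compression of $M$ to $\nu^{\perp}$, and hence are at least $1 / \kappa$. Therefore, as $t \to +\infty$, the
matrix $e^{-t M (I - \nu \nu^T)}$ converges uniformly on $\mathcal{M}$ to the projection
$$
  \Pi_{\nu} = \frac{\nu \nu^T M^{-1}}{\langle \nu, M^{-1} \nu \rangle}.
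$$
Thus, $\Pi_{\nu}$ is attainable.

\textit{Step 2: reversal of a coordinate.} Let $e_i$ be a vector of the standard basis. As $m \ge 2$, there are unit
vectors $\nu_0 = e_i, \nu_1, \ldots, \nu_l = - e_i$ with $|\nu_{j + 1} - \nu_j| < \kappa^{-2}$. Then
$$
  \langle \nu_{j + 1}, M^{-1} \nu_j \rangle \ge \kappa^{-1} - \kappa |\nu_{j + 1} - \nu_j| > 0.
$$
Hence $\Pi_{\nu_{j + 1}} \nu_j$ is a positive multiple of $\nu_{j + 1}$, with a factor bounded away from zero on
$\mathcal{M}$. Next, for $t \ge 0$ one has $M^{-1} e^{t M} \succeq e^{t / \kappa} M^{-1}$, so that
$\Pi_{e_i} e^{t M} e_i = \alpha e_i$ with $\alpha \ge e^{t / \kappa}$. Finally,
$\Pi_{e_i} M = e_i e_i^T / \langle e_i, M^{-1} e_i \rangle$. Consequently, for a sufficiently large fixed $t$, the
attainable map $K_i = \Pi_{\nu_l} \cdots \Pi_{\nu_1} \Pi_{e_i} e^{t M} \Pi_{e_i}$ satisfies
$$
  K_i M = - \gamma_i(M) e_i e_i^T, \qquad \gamma_i(M) \ge m \kappa + 2 \quad \forall M \in \mathcal{M}.
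$$

\textit{Step 3: an impulsive system.} Consider the $2m$-periodic system in which $\Xi' = M$ between integer times, and
$\Xi$ is multiplied from the left by a matrix $\Gamma_j$ at time $j = 1, \ldots, 2m$. Take $\Gamma_{2i - 1} = K_i$ and
$\Gamma_{2i} = 0$. The transition matrix $\Gamma_{2m} \cdots \Gamma_1$ of the homogeneous system is zero. For
$0 < \tau < 1$ the periodic solution equals $\tau M$ at time $2i - 2 + \tau$, and $K_i M + \tau M$ at time
$2i - 1 + \tau$. Its integral over the period is therefore
$$
  \sum_{i = 1}^m (M + K_i M) = m M - \diag(\gamma_1(M), \ldots, \gamma_m(M)) \preceq - 2 I.
$$
The periodic solution depends continuously on $(M, \Gamma_1, \ldots, \Gamma_{2m})$ as long as the transition matrix has
norm less than $1$. Since $\mathcal{M}$ is compact, we can replace the maps $\Gamma_j$ by elementary ones in such a way
that, for all $M \in \mathcal{M}$, the transition matrix has norm at most $1/2$ and the quadratic form of the integral
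does not exceed $- \frac{3}{2} |y|^2$. Fix these elementary maps.

\textit{Step 4: smooth pulses.} Let $\varrho \ge 0$ be a $C^{\infty}$ function with support in $(0, 1)$ and integral $1$.
For each factor $e^{-M S}$ of each $\Gamma_j$, in the order in which the factors act, insert into the time axis an
interval $[\tau_0, \tau_0 + \ell]$ on which $R_0(\tau) = \ell^{-1} \varrho((\tau - \tau_0) / \ell) S$. On the original
unit intervals set $R_0 = 0$. This defines a smooth periodic map $R_0$.

The transition matrix over an inserted interval is exactly $e^{-M S}$, which gives the first statement. The transition
matrices over its subintervals are bounded independently of $\ell$. Hence, on the inserted intervals, the forcing term
$M$ changes $\Xi$ by $O(\ell)$, and these intervals contribute $O(\ell)$ to the integral of $\Xi$, uniformly on
$\mathcal{M}$. The second statement follows for small $\ell$.
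\end{proof}

\subsection{Stability}

\begin{theorem} \label{Th_Stability}
There exist a periodic $C^{\infty}$ map $R \colon \mathbb{R} \to \mathbb{S}^m$ and numbers $0 < a \le b$, depending only
on $m$ and $\kappa$, with the following property. For any $n$ and any $J \in \mathbb{R}^{m \times n}$ with
$J J^T \in \mathcal{M}$ there is a $C^{\infty}$ map $Q \colon \mathbb{R} \to \mathbb{S}^{n + m}$ such that
$a I \preceq Q \preceq b I$, $\| Q' \| \le b$, $\| Q'' \| \le b$, and
\begin{equation} \label{Lyapunov}
  \langle \xi, Q'(t) \xi \rangle - 2 \langle Q(t) \xi, \mathcal{H}(t) \xi \rangle \le - a |\xi|^2
\end{equation}
for all $t$, all $\xi$, and all $H$ satisfying \eqref{Regularity}.
\end{theorem}

\begin{proof}
Let $R(t) = \varepsilon^{-1} R_0(t / \varepsilon)$, where $R_0$ is from Lemma~\ref{Lmm_Matrix} and
$\varepsilon \in (0, 1]$ will be chosen below. Fix $J$, put $M = J J^T$, and let $U(\tau', \tau)$ be the transition
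matrix of $u' = - M R_0 u$. With $\Xi$ as in Lemma~\ref{Lmm_Matrix}, define
$$
  \overline{\Xi} = \frac{1}{T} \int_0^T \Xi, \qquad \Theta(\tau) = \int_0^{\tau} (\Xi - \overline{\Xi}), \qquad
  S(\tau) = \int_{\tau}^{\infty} U(\tau', \tau)^T U(\tau', \tau) \, d\tau'.
$$
The maps $\Xi$, $\Theta$ and $S$ are smooth and $T$-periodic. They are bounded by $C$, together with their first two
derivatives and $S^{-1}$. Moreover,
$$
  S' - S M R_0 - R_0 M S = - I, \qquad \langle y, \overline{\Xi} y \rangle \le - T^{-1} |y|^2.
$$
Below, $R_0$, $\Xi$, $\Theta$ and $S$ are evaluated at $\tau = t / \varepsilon$.

For $\xi = (x, y)$ introduce the variables
$$
  u = J x, \qquad w = x - J^T M^{-1} u \in \ker J, \qquad s = \frac{u}{\varepsilon} + \Xi y, \qquad
  \widehat{y} = y - \varepsilon^2 \Theta y,
$$
and denote $E = |y|^2 + |s|^2$. Note that $u = \varepsilon (s - \Xi y)$, whence $|u|^2 \le C \varepsilon^2 E$. Note also
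that $|x| \le |w| + \sqrt{\kappa} |u|$. Along a solution of \eqref{LinearSystem} one has $\dot{y} = - u$ and
$\dot{u} = - J H x - M (y + \varepsilon^{-1} R_0 u)$. Using the equations for $\Xi$ and $\Theta$ one obtains
$$
  \frac{d \widehat{y}}{dt} = \varepsilon \big( \overline{\Xi} y - s + \varepsilon \Theta u \big), \qquad
  \varepsilon \dot{s} = - M R_0 s - J H x - \varepsilon \Xi u, \qquad
  \frac{d}{dt} |w|^2 = - 2 \langle w, H x \rangle.
$$
Hence, by \eqref{Regularity} and Young's inequality, there is a constant $C_0$, independent of $\varepsilon$, such that
\begin{align*}
  \frac{d}{dt} \big( \varepsilon^{-1} |\widehat{y}|^2 \big)
  &\le - T^{-1} |y|^2 + C_0 |s|^2 + C_0 \varepsilon^2 E, \\
  \frac{d}{dt} \big( \varepsilon \langle s, S s \rangle \big)
  = - |s|^2 - 2 \langle S s, J H x + \varepsilon \Xi u \rangle
  &\le - \tfrac{1}{2} |s|^2 + C_0 |w|^2 + C_0 \varepsilon^2 E, \\
  \frac{d}{dt} |w|^2 &\le - \kappa^{-1} |w|^2 + C_0 \varepsilon^2 E.
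\end{align*}
Put $A = 2 (C_0 + 1)$ and $B = \kappa (A C_0 + 1)$, and define $Q$ by
$$
  \langle \xi, Q(t) \xi \rangle
  = \varepsilon^{-1} |\widehat{y}|^2 + A \varepsilon \langle s, S s \rangle + B |w|^2.
$$
This form does not depend on $H$. Its derivative along \eqref{LinearSystem}, which is the left-hand side of
\eqref{Lyapunov}, does not exceed
$$
  - T^{-1} |y|^2 - |s|^2 - |w|^2 + (1 + A + B) C_0 \varepsilon^2 E.
$$
Fix $\varepsilon$ so small that $\varepsilon^2 \| \Theta \| \le 1/2$ and the last term is at most
$\frac{1}{2} \min\{ 1, T^{-1} \} E$. Then the linear map $\xi \mapsto (\widehat{y}, s, w)$, its inverse, and its first
two derivatives in $t$ are bounded by constants that depend only on $m$ and $\kappa$. This yields the required $a$ and
$b$.
\end{proof}

\section{An exact penalty function with $m + 1$ parameters}
\label{Sect_Penalty}

The augmented Lagrangian of the previous section depends on time and is unbounded below. Both defects can be removed with
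one more parameter $q$. Along the iterates $q$ will decay exponentially, so that $- \ln q$ can play the role of time. The
term $q^2$ will lift the augmented Lagrangian above the standard penalty function in a narrow region around the feasible
set.

\subsection{Definition and exactness}

Let $R$, $a$, $b$ be as in Theorem~\ref{Th_Stability}, and put $\delta = a / (16 b)$. Choose a $C^{\infty}$ function
$\chi \colon \mathbb{R} \to [0, 1]$ that equals $1$ on $(-\infty, 1]$ and $0$ on $[4, +\infty)$. Choose also a convex
$C^{\infty}$ function $h$ with $h(t) = 1$ for $t \le 1/2$ and $h(t) = t$ for $t \ge 3/2$; a mollification of
$\max\{ 1, t \}$ will do. For $t \ge 0$ one has
\begin{equation} \label{PropertiesOfH}
  \max\{ 1, t \} \le h(t) \le 1 + t, \qquad 0 \le h'(t) \le 1, \qquad 0 \le h(t) - t h'(t) \le 1,
\end{equation}
and the equality $h(t) = t h'(t)$ implies $h'(t) = 1$.

The parameter is $p = (y, q) \in \mathbb{R}^m \times \mathbb{R}$. For $q \ne 0$ denote
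$$
  \mu = \frac{\delta q^2}{2}, \qquad \theta = - \frac{\ln |q|}{\delta}, \qquad
  N = \frac{|u|^2 (1 + \mu + |y|^2)}{\rho^2 \mu^2},
$$
and define
\begin{equation} \label{PenaltyTerm}
  \varphi(u, y, q) = \mu \, h\Big( \frac{|u|}{\mu} \Big)
  + \chi(N) \Big( \langle y, u \rangle + \frac{1}{2} \langle u, R(\theta) u \rangle \Big), \qquad
  \varphi(u, y, 0) = |u|.
\end{equation}
Here $\rho \in (0, 1/4]$ is a small constant. It will be subjected to finitely many upper bounds that depend only on $m$
and $\kappa$.

\begin{lemma} \label{Lmm_Properties}
If $\rho$ is sufficiently small, then the following statements hold true.
\begin{enumerate}
\item One has $\max\{ |u|, \delta q^2 / 4 \} \le \varphi \le |u| + \delta q^2$. The function $\varphi$ is continuous,
vanishes exactly on the set $\{ u = 0, \, q = 0 \}$, and is of class $C^{\infty}$ outside this set.

\item For $q \ne 0$ one has
$$
  0 \le q \, \partial_q \varphi \le 3 \mu, \qquad |\nabla_y \varphi| \le C q \, \partial_q \varphi, \qquad
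  |\nabla_u \varphi| \le C (1 + |y| + |u|).
$$

\item If $\varphi > 0$ and $\partial_q \varphi = 0$ at some point, then $u \ne 0$ and $\nabla_u \varphi = u / |u|$ at
this point.

\item On the open set $W = \{ q \ne 0, \, N < 1 \}$ one has
\begin{equation} \label{OnCore}
  \varphi = \mu + \langle y, u \rangle + \tfrac{1}{2} \langle u, R(\theta) u \rangle.
\end{equation}
There is a function $\widetilde{\varphi}$, whose gradient is Lipschitz continuous on the whole space, such that
$\varphi = \widetilde{\varphi}$ on $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q \ne 0$, and denote $V = \langle y, u \rangle + \frac{1}{2} \langle u, R(\theta) u \rangle$. If $N \le 4$, then
$$
  |u| \le 2 \rho \mu, \qquad |u| |y| \le 2 \rho \mu, \qquad |u|^2 \le 4 \rho^2 \mu.
$$
So the first term in \eqref{PenaltyTerm} equals $\mu$, and its derivatives in $u$ vanish. Furthermore,
$$
  |V| \le C \rho \mu, \quad
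  |q \, \partial_q V| = \frac{|\langle u, R'(\theta) u \rangle|}{2 \delta} \le C \rho^2 \mu, \quad
  |q \, \partial_q N| \le 4 N, \quad |\nabla_y N| \le N.
$$
For small $\rho$ it follows that $|\chi(N) V| \le \mu / 2$ and $|q \, \partial_q (\chi(N) V)| \le \mu$. Since
$q \, \partial_q \mu = 2 \mu$, we obtain
\begin{equation} \label{InsideSupport}
  |u| \le \frac{\mu}{2} \le \varphi \le \frac{3 \mu}{2}, \qquad \mu \le q \, \partial_q \varphi \le 3 \mu, \qquad
  |\nabla_y \varphi| \le C \mu \qquad (N \le 4).
\end{equation}
The bound for $\nabla_u \varphi$ in this region follows from $|V| \le |u| (|y| + C |u|)$ and $|u| |\nabla_u N| = 2 N$.

If $N > 4$, then $\varphi = \mu h(t)$ with $t = |u| / \mu$, and
$$
  q \, \partial_q \varphi = 2 \mu \big( h(t) - t h'(t) \big), \qquad \nabla_y \varphi = 0, \qquad
  \nabla_u \varphi = h'(t) \frac{u}{|u|}.
$$
Finally, $\varphi = |u|$ near every point with $u \ne 0$ and $q = 0$. Together with \eqref{PropertiesOfH} and
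\eqref{InsideSupport}, this proves the first three statements and \eqref{OnCore}.

Put $\psi(u, q) = \frac{1}{2} \chi(|u|^2 / q^2) \langle u, R(\theta) u \rangle$ for $q \ne 0$, and $\psi(u, 0) = 0$. This
function vanishes for $|u| \ge 2 |q|$, and each derivative of $\theta$ of order $j = 1, 2$ is bounded by $C |q|^{-j}$.
Hence, for $q \ne 0$,
\begin{equation} \label{PsiBounds}
  |\psi| \le C q^2, \qquad |\nabla \psi| \le C |q|, \qquad |\nabla_u \psi| \le C |u|, \qquad
  \| \nabla^2 \psi \| \le C.
\end{equation}
Therefore $\psi$ is differentiable everywhere, and its gradient is Lipschitz continuous. As $|u| < |q|$ on $W$, one can
take $\widetilde{\varphi} = \delta q^2 / 2 + \langle y, u \rangle + \psi(u, q)$.
\end{proof}

In the rest of this section $F_{\lambda}$ is the penalty function with the term \eqref{PenaltyTerm}.

\begin{theorem} \label{Th_Exactness}
For every problem $(\mathcal{P})$ and every $\lambda > 0$ one has $\min_p F_{\lambda}(x, p) = g_{\lambda}(x)$. The
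function $F_{\lambda}$ is exact (exact at a locally optimal solution $x^*$) if and only if $g_{\lambda}$ is exact (exact
at $x^*$). Furthermore, for a given $x$ there exists $p$ with $\varphi(c(x), p) > 0$ and $\nabla F_{\lambda}(x, p) = 0$
if and only if $c(x) \ne 0$ and $\nabla g_{\lambda}(x) = 0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lmm_Properties}, $F_{\lambda}(x, y, q) \ge g_{\lambda}(x) = F_{\lambda}(x, y, 0)$. For a feasible $x$,
equality holds only if $q = 0$. This gives the assertions about exactness. In the last assertion, necessity follows from
the third statement of Lemma~\ref{Lmm_Properties}. For sufficiency, take $q = 0$ and recall that $\varphi = |u|$ near
such a point.
\end{proof}

\begin{remark} \label{Rmrk_Quotient}
Since $\varphi(u, y, 0)$ does not depend on $y$, one can collapse the hyperplane $P_0 = \{ q = 0 \}$ to a point $p_0$ and
endow the quotient with the metric $\min\{ |p - p'|, |q| + |q'| \}$. Then $\varphi(c(x), p)$ becomes a penalty term in
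the sense of \cite{Dolgopolik}. The last assertion of Theorem~\ref{Th_Exactness} says that $F_{\lambda}$ has no
stationary points with $\varphi > 0$ whenever $g_{\lambda}$ has no infeasible stationary points.
\end{remark}

\subsection{Convergence from an arbitrary point}

We first check that the stalling described in Proposition~\ref{Prp_Stall} does not occur. No constraint qualification is
needed for this.

\begin{theorem} \label{Th_Global}
Apply to $F_{\lambda}$ the gradient method with the Armijo rule and a trial step
$\overline{\eta} \le 1 / (3 \lambda \delta)$, starting at any point with $q_0 > 0$. If the sequence $\{ x_k \}$ is
bounded, then it has a cluster point $\overline{x}$ that is either a KKT point of $(\mathcal{P})$ or an infeasible point
with $\nabla g_{\lambda}(\overline{x}) = 0$.
\end{theorem}

\begin{proof}
By the second statement of Lemma~\ref{Lmm_Properties},
$$
  \big( 1 - \tfrac{3}{2} \lambda \delta \eta_k \big) q_k \le q_{k + 1} \le q_k, \qquad
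  |y_{k + 1} - y_k| \le C q_0 (q_k - q_{k + 1}).
$$
Hence $q_k > 0$ for all $k$, the method is well defined, and $\{ z_k \}$ is bounded. As $F_{\lambda}(z_k) \ge f(x_k)$,
inequality \eqref{Armijo} yields $\sum_k \eta_k |\nabla F_{\lambda}(z_k)|^2 < +\infty$.

Suppose that $\liminf_k |\nabla F_{\lambda}(z_k)| > 0$. Then $\sum_k \eta_k < +\infty$, and therefore $\inf_k q_k > 0$.
Thus, the iterates lie in a compact subset of the open set $\{ q > 0 \}$, on which $F_{\lambda}$ is of class $C^2$. But
then the Armijo steps are bounded away from zero, which is a contradiction.

Consequently, along a subsequence $\nabla F_{\lambda}(z_k) \to 0$ and $z_k \to (\overline{x}, \overline{p})$. By
Lemma~\ref{Lmm_Properties} one can also suppose that $\nabla_u \varphi(c(x_k), p_k)$ converges to a vector $v$. Then
$\nabla f(\overline{x}) + \lambda c'(\overline{x})^T v = 0$, so $\overline{x}$ is a KKT point if it is feasible. If it is
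infeasible, then $F_{\lambda}$ is smooth near $(\overline{x}, \overline{p})$ and
$\nabla F_{\lambda}(\overline{x}, \overline{p}) = 0$. In this case Theorem~\ref{Th_Exactness} gives
$\nabla g_{\lambda}(\overline{x}) = 0$.
\end{proof}

\subsection{Linear convergence}

Now we can prove the main result of the article. Note that, by Theorem~\ref{Th_Exactness}, the values of $\lambda$ for
which $F_{\lambda}$ is exact do not depend on $\kappa$. So one can choose $\lambda$ first, and then take any sufficiently
large $\kappa$.

\begin{theorem} \label{Th_Linear}
If $\rho$ is sufficiently small, then there exist $\overline{\eta}, C_* > 0$, depending only on $m$ and $\kappa$, with
the following property. Let $(x^*, y^*)$ be a $\kappa$-regular KKT pair of the problem of minimizing $f / \lambda$
subject to $c(x) = 0$. Then there is $r \in (0, +\infty]$, equal to $+\infty$ if the pair is globally $\kappa$-regular,
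such that for every starting point with
\begin{equation} \label{Start}
  d_0 := |(x_0 - x^*, y_0 - y^*)| < r, \qquad q_0 > 0, \qquad q_0^2 \ge C_* d_0 (1 + |y^*| + d_0),
\end{equation}
and for any steps $0 < \eta_k \le \overline{\eta} / \lambda$, the gradient method \eqref{GradMethod} satisfies
\begin{gather}
  |(x_k - x^*, y_k - y^*)| \le C_* d_0 e^{- 4 \delta t_k}, \qquad 0 < q_k \le q_0 e^{- \delta t_k / 2},
  \label{RatePoints} \\
  |F_{\lambda}(z_k) - f(x^*)| \le C_* \lambda (q_0^2 + d_0^2) e^{- \delta t_k}, \label{RateValues} \\
  F_{\lambda}(z_{k + 1}) \le F_{\lambda}(z_k) - \frac{\eta_k}{2} |\nabla F_{\lambda}(z_k)|^2, \label{Descent}
\end{gather}
where $t_k = \lambda (\eta_0 + \ldots + \eta_{k - 1})$. Moreover, $(c(x_k), y_k, q_k) \in W$ for all $k$.
\end{theorem}

In particular, for a constant step the convergence is linear, with a rate independent of $n$. By \eqref{Descent}, the
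Armijo rule with a trial step not exceeding $\overline{\eta} / \lambda$ always accepts that step. The last condition in
\eqref{Start} is met by taking $q_0$ large.

\begin{proof}
Since $F_{\lambda} = \lambda (f / \lambda + \varphi)$, we may suppose that $\lambda = 1$. Denote $F = F_1$,
$\widetilde{F}(x, p) = f(x) + \widetilde{\varphi}(c(x), p)$, $J = c'(x^*)$ and $\xi = (x - x^*, y - y^*)$. Let $Q$ be
given by Theorem~\ref{Th_Stability}.

\textit{Step 1: the gradient on $W$.} If $(c(x), y, q) \in W$, then by \eqref{OnCore} the gradient of $F$ with respect to
$(x, y)$ is
$$
  G = \big( \nabla_x L(x, y) + c'(x)^T R(\theta) c(x), \; c(x) \big).
$$
In the globally regular case $G = \mathcal{H}(\theta) \xi$, where $H$ is the mean of $\nabla^2 f$ over the segment
$[x^*, x]$. This matrix $H$ satisfies \eqref{Regularity}. In the general case
$G = \mathcal{H}(\theta) \xi + o(|\xi|)$ uniformly in $\theta$, where $H = \nabla^2_{xx} L(x^*, y^*)$. Therefore, for any
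$\beta \in (0, 1]$ there is $r' > 0$, equal to $+\infty$ in the globally regular case, such that for $|\xi| < r'$ and
$q > 0$
\begin{equation} \label{LocalBounds}
  |G - \mathcal{H}(\theta) \xi| \le \beta |\xi|, \qquad |c(x)| \le C |\xi|, \qquad
  \| \nabla^2 L \| \le C, \qquad \| \nabla^2 \widetilde{F} \| \le C.
\end{equation}
The last bound follows from the equality $\widetilde{F} = L + \mu + \psi(c(x), q)$ and \eqref{PsiBounds}, if $r'$ is so
small that $|c(x)| \, \| c''(x) \| \le 1$.

Furthermore, on $W$ one has $|u|^2 \le \rho^2 \mu$, and therefore
$$
  \partial_q F = \delta q (1 - \varsigma), \qquad
  \varsigma = \frac{\langle c(x), R'(\theta) c(x) \rangle}{4 \delta \mu}, \qquad |\varsigma| \le C \rho^2.
$$
We require $\rho$ to be so small that $|\varsigma| \le 1/2$.

\textit{Step 2: one iteration.} Suppose that $(c(x), y, q) \in W$, $q > 0$ and $|\xi| < r'$. Make a step of size
$\eta \le 1$, and mark the new values by the subscript $+$. Then $q_+ = (1 - \delta \eta (1 - \varsigma)) q > 0$. Hence
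\begin{equation} \label{Clock}
  (1 - 4 \delta \eta) \mu \le \mu_+ \le e^{- \delta \eta} \mu, \qquad
  |\theta_+ - \theta - \eta| \le C \eta (\rho^2 + \eta).
\end{equation}
Put $\mathcal{V} = \langle \xi, Q(\theta) \xi \rangle$. Since $\xi_+ = \xi - \eta G$, Taylor's formula together with
\eqref{Lyapunov}, \eqref{LocalBounds} and \eqref{Clock} gives
$$
  \mathcal{V}_+ \le \mathcal{V} - a \eta |\xi|^2 + C_1 \eta (\beta + \rho^2 + \eta) |\xi|^2,
$$
where $C_1$ depends only on $m$ and $\kappa$, and not on $\beta$, $\rho$ or $\eta$. Choose $\beta$, $\rho$ and
$\overline{\eta} \le 1$ so that $C_1 (\beta + \rho^2 + \overline{\eta}) \le a / 2$. From now on $\rho$ is fixed. As
$\mathcal{V} \le b |\xi|^2$ and $a / (2b) = 8 \delta$, for $\eta \le \overline{\eta}$ we obtain
\begin{equation} \label{Contraction}
  \mathcal{V}_+ \le (1 - 8 \delta \eta) \mathcal{V} \le (1 - 4 \delta \eta)^2 \mathcal{V}.
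\end{equation}

\textit{Step 3: the iterates never leave $W$.} Put $r = r' \sqrt{a / b}$ and
$\pi_k = \prod_{j < k} (1 - 4 \delta \eta_j)$. Suppose that all iterates with indices less than $k$ satisfy the
assumptions of Step~2; for $k = 0$ this is vacuous. Then $q_k > 0$, and \eqref{Clock} and \eqref{Contraction} yield
\begin{equation} \label{Induction}
  |\xi_k| \le \sqrt{b / a} \, d_0 \pi_k < r', \qquad \mu_k \ge \mu_0 \pi_k.
\end{equation}
Thus, the error decays at least as fast as $\mu_k$. Since $\pi_k \le 1$ and $|y_k| \le |y^*| + C d_0$, the value of $N$
at the $k$-th iterate is
$$
  \frac{1}{\rho^2} \left( \frac{|c(x_k)|^2 (1 + |y_k|^2)}{\mu_k^2} + \frac{|c(x_k)|^2}{\mu_k} \right)
  \le C \left( \frac{d_0^2 (1 + |y^*| + d_0)^2}{\mu_0^2} + \frac{d_0^2}{\mu_0} \right).
$$
By \eqref{Start}, the right-hand side is less than $1$ if $C_*$ is large enough. So the $k$-th iterate also satisfies the
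assumptions of Step~2, and by induction all iterates do.

\textit{Step 4: the estimates.} Inequalities \eqref{RatePoints} follow from \eqref{Induction} and \eqref{Clock}. By
\eqref{OnCore},
$$
  F(z_k) = \mu_k + L(x_k, y_k) + \tfrac{1}{2} \langle c(x_k), R(\theta_k) c(x_k) \rangle.
$$
Since $L(x^*, y^*) = f(x^*)$ and $\nabla L(x^*, y^*) = 0$, we get $|F(z_k) - f(x^*)| \le \mu_k + C |\xi_k|^2$, which
implies \eqref{RateValues}. Finally, $F$ and $\widetilde{F}$ coincide near each iterate. The segment $[z_k, z_{k + 1}]$
lies in the convex set $\{ |\xi| < r', \, q > 0 \}$, on which $\| \nabla^2 \widetilde{F} \| \le C$. After decreasing
$\overline{\eta}$ to at most $1 / C$, the standard descent lemma for $\widetilde{F}$ gives \eqref{Descent}.
\end{proof}

\begin{remark}
(i) The limit $(x^*, y^*, 0)$ is a saddle point of $\widetilde{F}$ that attracts an open set of starting points. This
does not contradict the results on the avoidance of strict saddle points \cite{Lee}, since $\widetilde{F}$ is not twice
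continuously differentiable there. The penalty function $F_{\lambda}$ agrees with $\widetilde{F}$ along the iterates, but
cuts off the directions in which $\widetilde{F}$ decreases further.

\noindent(ii) Inequality constraints $b_j(x) \le 0$ can be included by the classical device of squared slack variables,
that is, as $b_j(x) + s_j^2 = 0$. Since $\min_{s_j} |b_j(x) + s_j^2| = \max\{ 0, b_j(x) \}$, the minimum of $F_{\lambda}$
over the slacks and the parameters is again the standard penalty function. Suppose that a solution satisfies the linear
independence constraint qualification, strict complementarity and the second order sufficient condition. Then the
corresponding KKT pair of the problem with slacks is $\kappa$-regular for some $\kappa$ \cite{Bertsekas82}, and
Theorem~\ref{Th_Linear} applies.
\end{remark}

\section{The number of parameters}
\label{Sect_Number}

In this section $m \ge 1$, and $\varphi$ is an arbitrary penalty term into which the factor $\lambda$ has been absorbed.
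The obstruction to using few parameters already appears on the problems
$$
  \min \, - \langle v, x \rangle \quad \text{subject to} \quad x = 0 \qquad (x, v \in \mathbb{R}^m).
$$
Their optimal value is $0$, their Lagrange multiplier is $v$, and their penalty functions are
$F^v(x, p) = \varphi(x, p) - \langle v, x \rangle$.

\begin{definition} \label{Def_Minimizable}
A penalty term $\varphi$ is \emph{smoothly minimizable} if there exist a nonempty open set $V \subset \mathbb{R}^m$, a
function $\widetilde{\varphi}$ with $\Lambda$-Lipschitz gradient, a step $\eta \in (0, 1 / \Lambda]$ and a point $z_0$
such that for every $v \in V$:
\begin{enumerate}
\item $F^v \ge 0$;

\item the gradient method for $F^v$ with constant step $\eta$, started at $z_0$, visits only points at which $\varphi$ is
differentiable and has the same value and gradient as $\widetilde{\varphi}$;

\item $F^v(z_k) \to 0$.
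\end{enumerate}
\end{definition}

The first condition follows from exactness. The second one says that the method cannot tell $\varphi$ from a function for
which the step $\eta$ is justified by the usual theory. The third one requires convergence, but no rate. No regularity of
$\varphi$ is assumed away from the iterates.

\begin{theorem} \label{Th_LowerBound}
Every smoothly minimizable penalty term has at least $m + 1$ parameters. For $m \ge 2$ this bound is attained by the term
\eqref{PenaltyTerm}.
\end{theorem}

\begin{proof}
For the term \eqref{PenaltyTerm}, take as $V$ the open unit ball, and let $z_0 = (0, 0, q_0)$ with $q_0^2 \ge 3 C_*$. The
pair $(0, v)$ is globally $\kappa$-regular. Hence, for small $\eta$, all conditions of Definition~\ref{Def_Minimizable}
follow from Lemma~\ref{Lmm_Properties} and Theorem~\ref{Th_Linear}.

Suppose now that a smoothly minimizable term has $d \le m$ parameters. Adding parameters on which it does not depend, we
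may suppose that $d = m$. Let $B$ be a closed ball with centre $v_0$ and radius $r$ such that the concentric closed ball
of radius $2r$ lies in $V$. The first condition of the definition implies that
\begin{equation} \label{Sharp}
  F^v(x, p) \ge r |x| \qquad \forall v \in B \quad \forall (x, p).
\end{equation}

The iterates $z_k(v) = (x_k(v), p_k(v))$ coincide with those of the gradient method for
$\widetilde{\varphi} - \langle v, x \rangle$. So they, and the values $F^v(z_k(v))$, are continuous in $v$, and
$$
  0 \le F^v(z_{k + 1}(v)) \le F^v(z_k(v)) - \frac{\eta}{2} |\nabla F^v(z_k(v))|^2.
$$
By Dini's theorem, $F^v(z_k(v)) \to 0$ uniformly on $B$. Hence $\nabla F^v(z_k(v)) \to 0$ and, by \eqref{Sharp},
$x_k(v) \to 0$, both uniformly on $B$.

Define $Y(p) = \nabla_x \widetilde{\varphi}(0, p)$, and extend $p_k(v)$ to real $t \ge 0$ by linear interpolation. As
$\nabla \widetilde{\varphi}$ is Lipschitz continuous, $Y(p_t(v)) \to v$ uniformly on $B$ as $t \to +\infty$. Choose an
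integer $k_0$ such that
\begin{equation} \label{CloseToIdentity}
  |Y(p_t(v)) - v| \le r / 2 \qquad \forall v \in B \quad \forall t \ge k_0.
\end{equation}
Then the Brouwer degree $\deg(Y \circ p_{k_0}, \interior B, v_0)$ equals $1$. By the product formula
\cite[Theorem~5.1]{Deimling}, this degree is the sum of the products
$\deg(p_{k_0}, \interior B, K) \deg(Y, K, v_0)$ over the bounded components $K$ of
$\mathbb{R}^m \setminus p_{k_0}(\partial B)$. One of these products is nonzero. Therefore there is a point $\overline{p}$
with
$$
  Y(\overline{p}) = v_0, \qquad \deg(p_{k_0}, \interior B, \overline{p}) \ne 0.
$$
By \eqref{CloseToIdentity}, $p_t(v) \ne \overline{p}$ for all $v \in \partial B$ and $t \ge k_0$. The homotopy invariance
of the degree now shows that for every $k \ge k_0$ there is $v_k \in B$ with $p_k(v_k) = \overline{p}$.

Denote $\overline{x}_k = x_k(v_k)$. Then $\overline{x}_k \to 0$ and
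$\widetilde{\varphi}(\overline{x}_k, \overline{p}) = \varphi(\overline{x}_k, \overline{p}) \to 0$, whence
$\widetilde{\varphi}(0, \overline{p}) = 0$. Since $\nabla_x \widetilde{\varphi}(0, \overline{p}) = v_0$, inequality
\eqref{Sharp} gives
$$
  r |\overline{x}_k| \le F^{v_0}(\overline{x}_k, \overline{p})
  = \widetilde{\varphi}(\overline{x}_k, \overline{p}) - \langle v_0, \overline{x}_k \rangle
  \le \frac{\Lambda}{2} |\overline{x}_k|^2.
$$
Thus, $\overline{x}_k = 0$ for large $k$, that is, $(0, \overline{p})$ is one of the iterates. Consequently, the function
$F^{v_0}(\cdot, \overline{p})$ is differentiable at $0$ and vanishes there. This contradicts \eqref{Sharp}.
\end{proof}

At the cost of one parameter, the lower bound becomes independent of the minimization method.

\begin{proposition}
Let $\varphi$ be a penalty term with $d$ parameters, and let $\nabla \varphi$ exist and be Lipschitz continuous on a
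bounded set $Z$. Suppose that for every $v$ in a nonempty open set $V$ there is a sequence $(x_k, p_k) \in Z$ with
$x_k \to 0$ and $\nabla F^v(x_k, p_k) \to 0$. Then $d \ge m$.
\end{proposition}

\begin{proof}
The map $\nabla_x \varphi$ extends from $Z$ to a Lipschitz map on its closure $\overline{Z}$. The image of the set
$\overline{Z} \cap (\{ 0 \} \times \mathbb{R}^d)$ under this map contains $V$. It remains to note that a Lipschitz map
does not increase the Hausdorff dimension.
\end{proof}

\begin{remark}
(i) The assumption $m \ge 2$ was needed only in Lemma~\ref{Lmm_Matrix}, where a vector is turned into its opposite. For
$m = 1$ one can add a dummy variable $s$ together with the constraint $s = 0$, and regard $s$ as a parameter. Thus, for a
single constraint the least number of parameters lies between $2$ and $4$. We have not determined it.

\noindent(ii) The term \eqref{PenaltyTerm} oscillates infinitely often as $q \to 0$, and so it is not semialgebraic. We
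do not know whether there is a semialgebraic penalty term, with any number of parameters, for which the conclusions of
Theorems~\ref{Th_Exactness} and \ref{Th_Linear} hold true.
\end{remark}

\end{document}
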